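\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Optimal Forms of the Johnson-Lindenstrauss Lemma for Large Distortion and for Adapted Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
The Johnson-Lindenstrauss Lemma maps $n$ Euclidean points into $\R^k$ so that squared distances change by a factor of at most $1\pm\epsilon$, that is, with distortion $D=\sqrt{(1+\epsilon)/(1-\epsilon)}$. For $k\le\ln n$, random projections give $D=O(n^{2/k}\sqrt{\ln n/k})$. We remove the square root by means of a nonlinear map: there is an absolute constant $C$ such that $2\ln n/\ln(D/C)+O(\ln\ln D)$ Euclidean dimensions suffice whenever $D>C$. For fixed $\epsilon$ and large $n$ this is optimal up to the value of $C$, and for $\epsilon$ near $1$ no linear map attains it. For small $\epsilon$, we show that a Gaussian matrix with $(2+o(1))\epsilon^{-1}\ln n$ rows, in place of $(8+o(1))\epsilon^{-2}\ln n$, preserves all distances if the norm on $\R^k$ is adapted to the projected points. This order is optimal among all norms and all maps, and the constant $2$ is optimal among linear maps.
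\end{quote}

\section{Introduction}
Many methods of data analysis use a sample only through its pairwise distances. When the sample consists of $n$ points of $\R^p$ and $p$ is large, one would like to replace it by $n$ points of $\R^k$ with nearly the same distances and with $k$ as small as possible. Given $V\subset\R^p$ and $0<\epsilon<1$, the usual requirement on the map $f$ is
\begin{equation}\label{JL}
(1-\epsilon)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\epsilon)\|x-y\|^2\qquad\text{for all }x,y\in V.
\end{equation}
The \emph{distortion} of $f$ is the ratio of the largest to the smallest value of $\|f(x)-f(y)\|/\|x-y\|$. A multiple of $f$ satisfies \eqref{JL} exactly when the distortion is at most
\[
D=\sqrt{(1+\epsilon)/(1-\epsilon)} .
\]
Thus the range $0<\epsilon<1$ covers every distortion $D>1$.

Johnson and Lindenstrauss \cite{JL} proved that $k=O(\epsilon^{-2}\ln n)$ is enough. Explicit and successively smaller values of $k$ were found by Frankl and Maehara \cite{FM}, Dasgupta and Gupta \cite{DG}, and Rojo and Nguyen \cite{RN}. The last of these is about $8\epsilon^{-2}\ln n$ for small $\epsilon$. Burr, Gao and Knoll \cite{BGK} showed that no random matrix chosen independently of the data has an asymptotically better guarantee for a single pair. Larsen and Nelson \cite{LN} and Alon and Klartag \cite{AK} proved lower bounds for arbitrary maps. Jain \cite{Jain} recently matched them, so that for distortion $1+\epsilon$ with $\epsilon<1/2$ the optimal Euclidean dimension has order $\min\{p,n-1,\epsilon^{-2}\ln(2+\epsilon^2n)\}$.

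For large distortion, Matou\v{s}ek \cite{Mat90} showed that a random projection gives $D=O(n^{2/k}\sqrt{\ln n/k})$ for $k\le \ln n$, and that for even $k$ the factor $n^{2/k}$ is necessary. All the upper bounds just mentioned come from linear maps.

One may also change the norm in the target. Rojo and Nguyen \cite{RN} treat the $L_1$ norm, with $k$ again of order $\epsilon^{-2}\ln n$. The least dimension of an arbitrary normed space that contains a given finite metric space was studied in \cite{JLS,Mat96}. We know of no earlier bound of order below $\epsilon^{-2}\ln n$ for general Euclidean sets in that setting, when $n$ is large compared with $1/\epsilon$.

Our notation is as follows. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix. Vectors are columns, $t_+=\max(t,0)$, and $n\ge2$. We write $A(v,v')=(\|v\|^2\|v'\|^2-\ip{v}{v'}^2)^{1/2}$ for the area spanned by two vectors. The letters $c$ and $C$ denote positive absolute constants.

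This paper gives two improvements. The first keeps the Euclidean norm and removes the factor $\sqrt{\ln n/k}$ from the distortion. Since the remaining constant does not depend on $k$, the result applies when $\epsilon$ is fixed and $k$ is proportional to $\ln n$. For every $\epsilon$ above an absolute constant, it lowers the coefficient of $\ln n$ beyond what any linear map can achieve. The second keeps the Gaussian matrix and adapts the norm. It lowers the order of $k$ from $\epsilon^{-2}\ln n$ to $\epsilon^{-1}\ln n$. Both come with matching lower bounds.

Section 2 recalls the earlier versions of the lemma. Section 3 contains the Euclidean result and section 4 the result for adapted norms. Section 5 compares the bounds and states their limitations. The auxiliary lemmas, the lower bounds and the results of section 4 are proved in the appendix.

\section{Johnson-Lindenstrauss Lemma}
Our starting point is the following form of the Johnson-Lindenstrauss (JL) Lemma \cite{RN}.

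\medskip
\noindent\textbf{Rojo and Nguyen's version of the JL Lemma.} \textit{Let $k$ be the least even integer for which}
\[
\frac{1+\epsilon}{\epsilon}\,\frac{e^{-\lambda}\lambda^{k/2-1}}{(k/2-1)!}\le\frac1{n^2},\qquad\textit{where }\lambda=\frac{k(1+\epsilon)}2 .
\]
\textit{If $\Gamma$ is a $k\times p$ matrix of independent $N(0,1/k)$ entries, then $f(x)=\Gamma x$ satisfies the inequalities in \eqref{JL} for any given pair with probability at least $1-2/n^2$.}

\medskip
For fixed $\epsilon$, Stirling's formula gives $k\sim4\ln n/(\epsilon-\ln(1+\epsilon))$, which exceeds $13\ln n$. When $\epsilon$ is near $1$, it is better to rescale the projection \cite{Mat90}.

\medskip
\noindent\textbf{Matou\v{s}ek's version of the JL Lemma.} \textit{For $k\le\ln n$, every set of $n$ points of $\R^p$ has a linear map into $\R^k$ with distortion at most $Cn^{2/k}\sqrt{\ln n/k}$.}

\medskip
We recall the argument, because section 3 uses its small ball estimate.

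\medskip
\noindent\textbf{Sketch of the proof.} For $v\neq 0$, the density of $\Gamma v$ is at most $(k/(2\pi\|v\|^2))^{k/2}$. A ball of radius $t$ in $\R^k$ has volume at most $(2\pi e/k)^{k/2}t^k$. Hence, for every $b\in\R^k$,
\begin{equation}\label{one}
P\big[\|\Gamma v-b\|\le t\big]\le\big(2t/\|v\|\big)^k .
\end{equation}
Gaussian concentration gives $P[\|\Gamma v\|>(1+t)\|v\|]\le e^{-kt^2/2}$. By a union bound, with positive probability all the ratios $\|\Gamma(x-y)\|/\|x-y\|$ lie between $n^{-2/k}/2$ and $1+2\sqrt{\ln n/k}$. \hfill$\Box$

\medskip
We also need \eqref{one} for two linearly independent vectors. The component of $v'$ orthogonal to $v$ has length $A(v,v')/\|v\|$, and its image is independent of $\Gamma v$. Conditioning on $\Gamma v$ therefore gives
\begin{equation}\label{two}
P\big[\|\Gamma v-b\|\le t,\ \|\Gamma v'-b'\|\le t'\big]\le\big(4tt'/A(v,v')\big)^k .
\end{equation}

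\section{Improvement on the bound for the Euclidean norm}
The factor $\sqrt{\ln n/k}$ comes from the few pairs that $\Gamma$ stretches. To avoid it, we apply Gaussian matrices only to low-dimensional nonlinear images of $V$. The resulting map has a bounded Lipschitz constant, but it may collapse some pairs. We arrange that these pairs fall into isolated groups, and then separate them with a few additional coordinates.

Fix a set $V\subset\R^p$ of $n$ points and an integer $m\ge1$. Put
\[
J=\max\{0,\lceil\log_2(\ln n/m)\rceil\},\qquad N_j=\exp(2^jm)\quad(0\le j\le J).
\]
For $x\in V$, let $r_j(x)$ be the least radius of a closed ball about $x$ that contains at least $n/N_j$ points of $V$. The function $r_j$ is $1$-Lipschitz, and fewer than $n/N_j$ points of $V$ lie at distance less than $r_j(x)$ from $x$. Also $r_J=0$, while $r_j>0$ for $j<J$.

Two lemmas are needed (both are proved in the appendix). The first reduces the dimension at the price of an additive error of order $r_j$.

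\begin{lemma}\label{reduce}
Let $a>1$ and $0\le j\le J$, and let $\Psi$ be an $L$-Lipschitz map from $V$ to a Euclidean space. There is a map $\Phi\colon V\to\R^d$, with $d\le C(a)2^jm$, such that for all $x,y\in V$,
\[
0\le\|\Psi(x)-\Psi(y)\|-\|\Phi(x)-\Phi(y)\|\le\frac{\|\Psi(x)-\Psi(y)\|}{a}+4L\big(r_j(x)+r_j(y)\big).
\]
\end{lemma}

The second bends $V$ at a prescribed local scale, so that parallel differences based at different places cease to be parallel.

\begin{lemma}\label{bend}
There is an absolute constant $L$ with the following property. For every $1$-Lipschitz $r\colon V\to(0,\infty)$ there is an $L$-Lipschitz map $\Psi$ from $V$ to a Euclidean space such that $r(x)/8\le\|\Psi(x)\|\le2r(x)$ for all $x$, and
\[
|\ip{\Psi(x)}{\Psi(y)}|\le10^{-5}\|\Psi(x)\|\,\|\Psi(y)\|\qquad\text{whenever }\|x-y\|\ge r(x)/200 .
\]
\end{lemma}

The tools behind these lemmas are known. The radii $r_j$ and the nets built from them come from embeddings with slack \cite{ABC,CDG}, as does the idea of combining one map for each $j$. The Gaussian kernel, the JL Lemma on a net and Kirszbraun's theorem were used together by Gottlieb and Krauthgamer \cite{GK}. Our contribution is the second moment argument and the repair, in Steps 3 to 5 below.

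\begin{thm}\label{main}
There is an absolute constant $C_0\ge3$ such that the following hold for every set $V$ of $n$ points in $\R^p$.

\noindent a) For every integer $m\ge1$, there is a map $f\colon V\to\R^{m+3J}$ with distortion at most $C_0n^{2/m}$.

\noindent b) Let $0<\epsilon<1$ be such that $D>C_0$, and let
\begin{equation}\label{kmain}
k\ge\frac{2\ln n}{\ln(D/C_0)}+3\log_2\ln D+1 .
\end{equation}
Then there is a map $f\colon V\to\R^k$ that satisfies \eqref{JL}.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{main}:} Part b) follows from part a) with $m=\lceil2\ln n/\ln(D/C_0)\rceil$. Indeed, then $C_0n^{2/m}\le D$ and $\ln n/m\le\frac12\ln D$, so that $J\le\log_2\ln D$.

We prove a). Let $L$ be as in Lemma \ref{bend}. We shall choose a large absolute constant $a\ge20$ in Step 3, and then a small absolute constant $c$ in Steps 4 and 6. Put $\delta=cn^{-2/m}$.

\medskip
\noindent\textit{Step 1: levels.} For a pair $e$ of distinct points $x,y\in V$, write $|e|=\|x-y\|$. The \emph{level} of $e$ is the least $j\ge0$ such that
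\begin{equation}\label{level}
\max\{r_j(x),r_j(y)\}\le a^{-j-1}|e| .
\end{equation}
It is at most $J$. A pair of level $j\ge1$ is written $e=(x,y)$, in a fixed order with $r_{j-1}(x)\ge r_{j-1}(y)$. Since \eqref{level} fails for $j-1$,
\begin{equation}\label{scales}
|e|<a^jr_{j-1}(x),\qquad\max\{r_j(x),r_j(y)\}<r_{j-1}(x)/a .
\end{equation}
Such a pair is \emph{long} if $|e|\ge r_{j-1}(x)$. All other pairs, including those of level $0$, are \emph{short}. For $j\ge1$ there are at most $n^2/N_{j-1}$ short pairs of level $j$.

\medskip
\noindent\textit{Step 2: the random map.} For each $j$, apply Lemma \ref{reduce} with index $j$ to the identity map, and call the result $\Phi_j'$. For $j\ge1$, let $\Psi_j$ be the map of Lemma \ref{bend} for $r=r_{j-1}$. Apply Lemma \ref{reduce} with index $j$ to $\Psi_j$, and call the result $\Phi_j''$. Put $\Phi_0=\Phi_0'$ and $\Phi_j=(\Phi_j',\Phi_j'')$ for $j\ge1$. Each $\Phi_j$ is $(1+L)$-Lipschitz and has $d_j\le2C(a)2^jm$ coordinates.

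For a pair $e$ of level $j$, let $v_e=\Phi_j(x)-\Phi_j(y)$. By \eqref{level} and Lemma \ref{reduce}, the block $\Phi_j'$ alone gives
\begin{equation}\label{length}
\|v_e\|\ge(1-9/a)|e|\ge|e|/2 .
\end{equation}
Let $\Gamma_j$ be independent $m\times d_j$ matrices of independent $N(0,1/m)$ entries, and define
\[
F(x)=\sum_{j=0}^J2^{-j}\Gamma_j\Phi_j(x)\in\R^m .
\]
The standard bound $E\|\Gamma_j\|\le1+\sqrt{d_j/m}$ shows that $\sum_j2^{-j}E\|\Gamma_j\|$ is bounded in terms of $a$ alone. By Markov's inequality, $F$ is $C_1$-Lipschitz with probability at least $3/4$, where $C_1$ depends only on $a$ and $L$.

Call $e$ \emph{collapsed} if $\|F(x)-F(y)\|\le\delta|e|$. If $e$ has level $j$ and all the matrices other than $\Gamma_j$ are fixed, this says that $\Gamma_jv_e$ lies in a fixed ball of radius $2^j\delta|e|$. Hence, by \eqref{one} and \eqref{length},
\begin{equation}\label{first}
P[e\text{ is collapsed}]\le(2^{j+2}\delta)^m=(2^{j+2}c)^m/n^2 .
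\end{equation}

\medskip
\noindent\textit{Step 3: transversal pairs.} Fix $j\ge1$, and write $r=r_{j-1}$ and $\Psi=\Psi_j$. Let $e=(x,y)$ and $e'=(x',y')$ be long pairs of level $j$, and put $\rho=r(x)$. We say that $e'$ is \emph{transversal} to $e$ if $\|x'-x\|\le\rho/4$ and some $z\in\{x',y'\}$ satisfies
\[
r(z)\ge\rho/10,\qquad\|z-x\|\ge\rho/100,\qquad\|z-y\|\ge\rho/100 .
\]
We claim that if $a$ is large enough, transversality implies
\begin{equation}\label{area}
A(v_e,v_{e'})\ge\rho^2/2000 .
\end{equation}

Let $z^*$ be the other endpoint of $e'$. We have $r(y)\le\rho$ and $r(y')\le r(x')\le5\rho/4$. So $\Psi(x),\Psi(y)$ have norm at most $2\rho$, and $\Psi(z),\Psi(z^*)$ have norm at most $5\rho/2$. Moreover $\|x-y\|\ge r(x)$, $\|z-z^*\|\ge r(z)$, and the distances from $z$ to $x$ and to $y$ are at least $r(z)/125$. The inner product bound of Lemma \ref{bend} thus applies to these four pairs of points.

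Put $v=\Psi(x)-\Psi(y)$ and $v'=\Psi(z)-\Psi(z^*)$. Let $\xi$ and $\zeta$ be the unit vectors in the directions of $\Psi(x)$ and $\Psi(z)$. Then
\begin{align*}
\ip{v}{\xi}&\ge(1/8-2\cdot10^{-5})\rho, & |\ip{v}{\zeta}|&\le4\cdot10^{-5}\rho,\\
\ip{v'}{\zeta}&\ge(1/80-3\cdot10^{-5})\rho, & |\ip{v'}{\xi}|&\le5\rho .
\end{align*}
It follows that
\[
A(v,v')\ge\big|\ip{v}{\xi}\ip{v'}{\zeta}-\ip{v}{\zeta}\ip{v'}{\xi}\big|\ge\rho^2/1000 .
\]
By polarization, $A(v,v')^2$ is a fixed homogeneous polynomial of degree four in the six distances between $\Psi(x),\Psi(y),\Psi(x'),\Psi(y')$. These distances are at most $5\rho$. By \eqref{scales}, $r_j\le5\rho/(4a)$ at all four points. So, by Lemma \ref{reduce}, replacing $\Psi$ with $\Phi_j''$ changes each distance by at most $(5+10L)\rho/a$. For a large enough absolute constant $a$, the area for $\Phi_j''$ is therefore at least $\rho^2/2000$. Adding the coordinates of $\Phi_j'$ cannot decrease the area, and \eqref{area} follows.

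By \eqref{scales}, $|e||e'|\le\frac54a^{2j}\rho^2$. Fixing the matrices other than $\Gamma_j$ and using \eqref{two} and \eqref{area}, we obtain
\begin{equation}\label{second}
P[e\text{ and }e'\text{ are collapsed}]\le\big(10^4(2a)^{2j}c^2\big)^m/n^4 .
\end{equation}

\medskip
\noindent\textit{Step 4: the union bound.} There are at most $n^4/N_{j-1}$ transversal couples $(e,e')$ of level $j$, because $x'$ lies at distance less than $r_{j-1}(x)$ from $x$. By \eqref{first} and \eqref{second}, the probability that a short pair or a transversal couple is collapsed is at most
\[
(4c)^m+\sum_{j\ge1}\Big(2^{j+2}c\,\exp(-2^{j-1})\Big)^m+\sum_{j\ge1}\Big(10^4(2a)^{2j}c^2\exp(-2^{j-1})\Big)^m .
\]
For $m=1$ both series converge, so we can choose $c$ to make the total at most $1/2$. It is then at most $1/2$ for all $m$. Fix an outcome in which none of these events occurs and $F$ is $C_1$-Lipschitz. All collapsed pairs are now long.

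Let $e=(x,y)$ and $e'=(x',y')$ be collapsed pairs of level $j$ with $\|x'-x\|\le\rho/4$, in the notation of Step 3. Then $r(x')\ge3\rho/4$, $\|x'-y\|\ge3\rho/4$ and $\|y'-x\|\ge\rho/2$. Neither $z=x'$ nor $z=y'$ can witness transversality, so
\begin{equation}\label{isolated}
\|x'-x\|<\rho/100,\quad\text{and either}\quad r(y')<\rho/10\quad\text{or}\quad\|y'-y\|<\rho/100 .
\end{equation}

\medskip
\noindent\textit{Step 5: the repair.} Keep $j\ge1$ and $r=r_{j-1}$. Scan the collapsed pairs $e'=(x',y')$ of level $j$ in decreasing order of $r(x')$. Select $e'$ unless $\|x'-x\|\le r(x)/4$ for some pair $e=(x,y)$ selected earlier. To each selected pair $e=(x,y)$ attach the $1$-Lipschitz function
\[
\psi_e(u)=\big(r(x)/10-\|u-x\|\big)_+ .
\]
The first points $x,\tilde x$ of two selected pairs are more than $\max\{r(x),r(\tilde x)\}/4$ apart, so these functions have disjoint supports.

Draw an arc from a selected pair $e=(x,y)$ to a selected pair $\tilde e$ if $\psi_{\tilde e}(y)>0$. At most one arc leaves $e$, and it is not a loop, because $e$ is long. Every subgraph thus has a vertex of degree at most two, and the graph has a proper coloring with three colors. Let $g_{j,i}$ be the maximum of the functions $\psi_e$ of color $i$, or $0$ if there are none. Each $g_{j,i}$ is $1$-Lipschitz.

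Let $e'=(x',y')$ be any collapsed pair of level $j$. There is a selected pair $e=(x,y)$, possibly $e'$ itself, with $\rho=r(x)\ge r(x')$ and $\|x'-x\|\le\rho/4$. Let $i$ be its color. By \eqref{isolated}, $g_{j,i}(x')\ge0.09\rho$.

Suppose that $\psi_{\tilde e}(y')>\rho/50$ for a selected pair $\tilde e=(\tilde x,\tilde y)$. Then $r(\tilde x)>\rho/5$ and $r(y')\ge0.9\,r(\tilde x)>\rho/10$. By \eqref{isolated}, $\|y'-y\|<\rho/100$. Hence $\psi_{\tilde e}(y)>0$, and $\tilde e$ does not have color $i$. This proves that $g_{j,i}(y')\le0.02\rho$. Using \eqref{scales} for $e'$, we conclude that
\begin{equation}\label{repair}
g_{j,i}(x')-g_{j,i}(y')\ge0.07\rho\ge0.07\,a^{-j}|e'| .
\end{equation}

\medskip
\noindent\textit{Step 6: conclusion.} Let $f$ consist of $F$ and the $3J$ coordinates $2^{-j}g_{j,i}$. It is $(C_1+1)$-Lipschitz. A pair that is not collapsed has $\|f(x)-f(y)\|\ge\delta|e|$. If a collapsed pair exists, then $J\ge1$, and \eqref{repair} gives $\|f(x)-f(y)\|\ge0.07(2a)^{-J}|e|$. In that case $2^{J-1}<\ln n/m$, so $\delta<c\exp(-2^J)$. We require also that $c\le0.07\inf_{j\ge1}(2a)^{-j}\exp(2^j)$, which is a positive number. Then $\|f(x)-f(y)\|\ge\delta|e|$ for every pair, and the distortion is at most $(C_1+1)c^{-1}n^{2/m}$. \hfill$\Box$

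\medskip
The next proposition (proved in the appendix) shows that the theorem is sharp and that it needs a nonlinear map. Part a) is the topological bound of Matou\v{s}ek \cite{Mat90}, with the constant made independent of $k$.

\begin{prop}\label{lower}
a) For all $n$ and $k$ there is a Euclidean set of at most $n$ points on which every map into a $k$-dimensional normed space has distortion at least $n^{1/\lceil k/2\rceil}/2000$.

\noindent b) For large $n$ and $\ln\ln n\le k\le\ln n$, there is a Euclidean set of at most $n$ points on which every linear map into Euclidean $\R^k$ has distortion at least $c\,n^{2/k}\sqrt{\ln n/k}$.
\end{prop}

Let $k^*(n,\epsilon)$ be the least $k$ for which \eqref{JL} can be achieved for all Euclidean sets of at most $n$ points. Let $k^*_{\rm lin}(n,\epsilon)$ be the same quantity for linear maps, which may depend on the set.

\begin{cor}\label{cor}
a) There is an absolute $\epsilon_0<1$ such that for $\epsilon_0\le\epsilon<1$ and $n\ge n_0(\epsilon)$,
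\[
k^*(n,\epsilon)=\frac{2\ln n}{\ln D+O(1)},\qquad k^*_{\rm lin}(n,\epsilon)=\frac{2\ln n}{\ln D-\frac12\ln\ln D+O(1)},
\]
where the terms $O(1)$ are bounded by an absolute constant.

\noindent b) For large $n$ and $k\ge\sqrt{\ln n\,\ln\ln n}$, the least distortion with which all Euclidean sets of $n$ points can be mapped into Euclidean $\R^k$ lies between $cn^{2/k}$ and $Cn^{2/k}$.
\end{cor}

\noindent\textbf{Proof of Corollary \ref{cor}:} Proposition \ref{lower}a) gives $k^*\ge2\ln n/\ln(2000D)-1$, which together with \eqref{kmain} proves the first formula. The second follows by solving for $\ln n/k$ in Proposition \ref{lower}b) and in Matou\v{s}ek's version of the lemma. For b), apply Theorem \ref{main}a) with $m=k-3\lceil\log_2\ln n\rceil$, and Proposition \ref{lower}a). In the stated range, $n^{2/m}$ and $n^{2/(k+1)}$ are within constant factors of $n^{2/k}$. \hfill$\Box$

\medskip
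For small fixed $\epsilon$ and large $n$, no map into a Euclidean space can improve on the order $\epsilon^{-2}\ln n$ \cite{LN}. The next section shows that this order is a feature of the Euclidean norm in the target, and that the projected points themselves allow much more.

\section{Adapted norm with Gaussian Random Matrix}
Let $\Gamma$ now be a $k\times p$ matrix of independent standard Gaussian entries. On the span of the vectors $\Gamma(x-y)$, $x,y\in V$, define
\begin{equation}\label{norm}
\|z\|_V=\sqrt{1+\epsilon}\;\min\Big\{\sum_{x\ne y}|t_{xy}|\,\|x-y\|\ :\ z=\sum_{x\ne y}t_{xy}\,\Gamma(x-y)\Big\},
\end{equation}
and extend this norm to $\R^k$ in any way. Up to scale, it is the largest norm in which $\Gamma$ stretches no pair of $V$. It can be evaluated by linear programming.

\begin{thm}\label{adapted}
Let $0<\epsilon<1$ and $\beta\ge0$, and let
\begin{equation}\label{kadapted}
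k\ge1+\left(1+\sqrt{\frac{2(1-\epsilon)\ln n}{\epsilon}}+\sqrt{(4+2\beta)\ln n}\right)^2 .
\end{equation}
For every set $V$ of $n$ points in $\R^p$, with probability at least $1-n^{-\beta}/2$,
\[
(1-\epsilon)\|x-y\|^2\le\|\Gamma x-\Gamma y\|_V^2\le(1+\epsilon)\|x-y\|^2\qquad\text{for all }x,y\in V.
\]
\end{thm}

For fixed $\beta$ and $\epsilon\to0$, the right side of \eqref{kadapted} is $(2+O(\sqrt\epsilon))\epsilon^{-1}\ln n$, uniformly in $n$. The proof uses Gordon's theorem \cite{Gordon}, and bounds a Gaussian width through the polar cone, as is done in \cite{CRPW} for linear inverse problems.

\subsection{Optimality over all norms}
Neither a different norm nor a nonlinear map can improve the order in Theorem \ref{adapted}. In the next statement, the middle term of \eqref{JL} is measured in the norm of the target, and that norm may depend on the set.

\begin{thm}\label{adaptedlower}
a) For large $n$ and $n^{-1/4}\le\epsilon\le1/64$, there is a Euclidean set of at most $n$ points such that any map into a $k$-dimensional normed space that satisfies \eqref{JL} has $k\ge c\,\epsilon^{-1}\ln n$.

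\noindent b) For fixed $0<\epsilon<1$ and $n\to\infty$, there is a Euclidean set of at most $n$ points such that any linear map into a $k$-dimensional normed space that satisfies \eqref{JL} has $k\ge(2-o(1))(1-\epsilon)\epsilon^{-1}\ln n$.
\end{thm}

Part a) combines norming functionals of long segments, a device that goes back to Figiel \cite{Figiel}, with a counting argument modeled on that of Larsen and Nelson \cite{LN}.

\section{Concluding remarks}
For fixed $\epsilon$ and $n\to\infty$, the coefficients of $\ln n$ in the bounds for $k$ are as follows. Items (ii) and (iii) assume that $D$ is large.
\begin{itemize}
\item[(i)] Rojo and Nguyen \cite{RN}: $4/(\epsilon-\ln(1+\epsilon))$.
\item[(ii)] Matou\v{s}ek \cite{Mat90}, and the best linear map: $2/(\ln D-\frac12\ln\ln D+O(1))$.
\item[(iii)] Theorem \ref{main}, and the best map of any kind: $2/(\ln D+O(1))$.
\item[(iv)] Theorem \ref{adapted} with $\beta=0$, for the adapted norm: $\big(2+\sqrt{2(1-\epsilon)/\epsilon}\,\big)^2$.
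\end{itemize}

Theorem \ref{main} has the same conclusion \eqref{JL} as the JL Lemma, but its map is nonlinear and depends on $V$. Its gain is an unbounded factor in the distortion, which amounts to a second order term in $k$. The constant $C_0$ is large and we have not optimized it, so (iii) improves on (ii) only for $\epsilon$ close to $1$. We make no claim about the best Euclidean constant for small $\epsilon$.

Theorem \ref{adapted} gives a large saving already at moderate values of the parameters. Table \ref{table} compares it with the values reported in \cite{RN} for $\beta=1$. In both columns, all pairs are preserved with probability at least $1-1/n$. The comparison is between different target norms. Since the norm \eqref{norm} is built from the distances in $V$, the theorem describes the least dimension in which $V$ can be realized, and does not by itself reduce the storage that $V$ needs.

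\begin{table}[!ht]
\caption{Sufficient values of $k$ for a Gaussian matrix, with $\beta=1$.}\label{table}
\begin{center}
\begin{tabular}{|rr|r|r|}
\hline
 & & \textbf{Euclidean norm \cite{RN}} & \textbf{Adapted norm, Theorem \ref{adapted}}\\
\hline
$n=100$ & $\epsilon=.1$ & 4822 & 237\\
 & $\epsilon=.3$ & 598 & 120\\
\hline
$n=1000$ & $\epsilon=.1$ & 7670 & 347\\
 & $\epsilon=.3$ & 954 & 174\\
\hline
\end{tabular}
\end{center}
\end{table}

\appendix
\section{Proofs}
We use the volume bound that a $t$-separated subset of a ball of radius $R$ in a $d$-dimensional normed space has at most $(1+2R/t)^d$ points.

\medskip
\noindent\textbf{Proof of Lemma \ref{reduce}:} Scan $V$ in increasing order of $r_j$. Keep $x$ if the set of points of $V$ within distance $r_j(x)$ of $x$ is disjoint from the corresponding sets of the points already kept. The set $Z$ of kept points has at most $N_j$ elements, and every $x\in V$ has some $z(x)\in Z$ with $\|x-z(x)\|\le2r_j(x)$.

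The JL Lemma gives a $1$-Lipschitz map $T\colon\Psi(Z)\to\R^d$, with $d\le C(a)\ln N_j$, that retains at least a fraction $1-1/a$ of every distance. By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension to the whole space. Extend $T$, and put $\Phi=T\circ\Psi$. The left inequality is clear. For the right one, write $\sigma=2L(r_j(x)+r_j(y))$. Then
\begin{align*}
\|\Phi(x)-\Phi(y)\|&\ge(1-1/a)\|\Psi(z(x))-\Psi(z(y))\|-\sigma\\
&\ge(1-1/a)\|\Psi(x)-\Psi(y)\|-2\sigma .\tag*{$\Box$}
\end{align*}

\noindent\textbf{Proof of Lemma \ref{bend}:} Choose $b$ with $\exp(-b/400^2)=10^{-5}$, and let $s$ range over the integer powers of $2$. The Gaussian kernel is positive definite, so there are unit vectors $K_s(x)$ with
\[
\ip{K_s(x)}{K_s(y)}=\exp(-b\|x-y\|^2/s^2).
\]
They satisfy $\|K_s(x)-K_s(y)\|\le\sqrt{2b}\,\|x-y\|/s$. Define
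\[
w_s(x)=\big(s/2-|r(x)-s|\big)_+,\qquad\Psi(x)=\bigoplus_sw_s(x)K_s(x).
\]
The weight $w_s(x)$ is nonzero only if $2r(x)/3<s<2r(x)$. This allows at most two values of $s$, and for them $w_s(x)\le s/2<r(x)$. For the value of $s$ in $[3r(x)/4,3r(x)/2)$ we have $w_s(x)\ge s/6\ge r(x)/8$. This gives the bounds on $\|\Psi(x)\|$.

Each $w_s$ is $1$-Lipschitz and at most $s/2$, so each summand is $(1+\sqrt{2b}/2)$-Lipschitz. At most four summands contribute to $\Psi(x)-\Psi(y)$, and we may take $L=2+\sqrt{2b}$. Finally, if $\|x-y\|\ge r(x)/200$ and $w_s(x)\ne0$, then $\|x-y\|\ge s/400$. So $0\le\ip{\Psi(x)}{\Psi(y)}\le10^{-5}\sum_sw_s(x)w_s(y)$, and the Cauchy-Schwarz inequality completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{lower} Part a:} Let $m=\lceil k/2\rceil$ and $t=384n^{-1/m}$. If $t>1$ there is nothing to prove. Let $K$ be the set of unit vectors in $\R^{2m+3}$ with nonnegative coordinates, at most $m+1$ of which are nonzero. This is a copy of the $m$-skeleton of the $(2m+2)$-simplex. By the van Kampen-Flores theorem \cite[Chapter 5]{MatBU}, every continuous map $K\to\R^{2m}$ identifies two points with disjoint supports.

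Let $V$ be a maximal subset of $K$ with all distances at least $t$. Comparison with the volume of a spherical shell shows that an $m$-dimensional unit sphere contains at most $2(m+1)(3/t)^m$ points of $V$. Since $K$ lies in at most $2^{2m+3}$ such spheres, $|V|\le(384/t)^m=n$.

Suppose that $\|x-y\|\le\|f(x)-f(y)\|\le\Delta\|x-y\|$ on $V$. Take a continuous partition of unity $(\phi_x)$ on $K$ subordinate to the open balls of radius $t$ about the points of $V$, and put $\bar f=\sum_x\phi_xf(x)$. There are $u,u'\in K$ with $\|u-u'\|=\sqrt2$ and $\bar f(u)=\bar f(u')$. Choose $x,x'\in V$ within distance $t$ of $u,u'$. Both $f(x)$ and $f(x')$ are within $2\Delta t$ of $\bar f(u)$. Hence $\sqrt2-2t\le4\Delta t$, and so $\Delta\ge\sqrt2/(6t)\ge n^{1/m}/2000$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{lower} Part b:} Let $d=\lfloor\frac14\ln n\rfloor$. We may assume $k\le d/2$, since otherwise the claimed bound is below $1$ for small $c$. Put $M=\lceil\ln^4n\rceil$ and $q=\lfloor n/(2M)\rfloor$. Let $V\subset\R^d$ consist of the origin, a $1/2$-net of the unit sphere with at most $5^d\le\sqrt n$ points, and $M$ groups of $q$ independent standard Gaussian points.

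Fix a $k\times d$ matrix $Q$ with orthonormal rows, and consider one group. By two applications of Markov's inequality, with probability at least $1/2$ at least half of the points $Qx$ lie in the ball of radius $2\sqrt k$. This ball can be split into at most $q^2$ cells of diameter at most $12\sqrt k\,q^{-2/k}$. In the birthday problem a coincidence is least likely for the uniform distribution. So, with probability bounded below by an absolute constant, two points $x,y$ of the group have their images in the same cell. The component of $x-y$ in the kernel of $Q$ is independent of all the images, and its squared length is distributed as $2\chi^2_{d-k}$. Hence, with probability at least an absolute $c'>0$, the group contains a pair with $\|x-y\|^2\ge d$ and
\begin{equation}\label{birthday}
\|Q(x-y)\|\le12q^{-2/k}\sqrt{k/d}\,\|x-y\| .
\end{equation}

All $M$ groups fail with probability at most $(1-c')^M$. The matrices $Q$ have an $n^{-3}$-net in the operator norm of size at most $(3n^3)^{kd}=\exp(O(\ln^3n))$. For large $n$ we can therefore fix $V$ so that every $Q$ has a pair satisfying \eqref{birthday} with $13$ in place of $12$.

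Given a nonzero linear map $T\colon\R^d\to\R^k$, choose $Q$ whose row space contains that of $T$, so that $\|Tz\|\le\|T\|\|Qz\|$. Some point $u$ of the net of the sphere has $\|Tu\|\ge\|T\|/2$. The distortion of $T$ is thus at least $q^{2/k}\sqrt{d/k}/26$. Since $k\ge\ln\ln n$, the ratio $(n/q)^{2/k}$ is bounded, and the claim follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{adapted}:} For a compact subset $S$ of the unit sphere of $\R^p$, let $w(S)=E\max_{\theta\in S}\ip g\theta$, where $g$ is standard Gaussian. Gordon's theorem \cite{Gordon} states that $E\min_{\theta\in S}\|\Gamma\theta\|\ge E\|g_k\|-w(S)$, where $g_k$ is standard Gaussian in $\R^k$. The minimum is a $1$-Lipschitz function of $\Gamma$, and $E\|g_k\|\ge\sqrt{k-1}$. By Gaussian concentration, for $t\ge0$,
\begin{equation}\label{gordon}
P[\ker\Gamma\cap S\ne\emptyset]\le e^{-t^2/2}\qquad\text{if }\sqrt{k-1}\ge w(S)+t .
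\end{equation}

Let $U$ be the set of unit vectors $(x-y)/\|x-y\|$ with $x\ne y$ in $V$. It is symmetric and has at most $n^2$ elements. The norm \eqref{norm} is $\sqrt{1+\epsilon}$ times the norm whose unit ball is $\Gamma(\operatorname{conv}U)$. In particular $\|\Gamma u\|_V^2\le1+\epsilon$ for all $u\in U$.

Fix $u\in U$. If $\|\Gamma u\|_V^2<1-\epsilon$, then $D\,\Gamma u\in\Gamma(\operatorname{conv}U)$, so $\ker\Gamma$ meets
\[
S_u=\Big\{\frac{v-Du}{\|v-Du\|}\ :\ v\in\operatorname{conv}U\Big\}.
\]
This set is well defined and compact, because $D>1$.

We bound $w(S_u)$. Put $\tau=\sqrt{D^2-1}=\sqrt{2\epsilon/(1-\epsilon)}$. Write each $v\in U\setminus\{\pm u\}$ as $v=u\cos\varphi+v^\perp\sin\varphi$, where $\sin\varphi>0$ and $v^\perp$ is a unit vector orthogonal to $u$. Let $h=\max_v\ip g{v^\perp}$, or $h=0$ if there is no such $v$. By symmetry $h\ge0$, and $Eh\le\sqrt{2\ln n^2}=2\sqrt{\ln n}$. Define
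\[
z=g-\ip guu+(h/\tau)u .
\]
For each of these $v$,
\[
\ip zv\le(h/\tau)(\cos\varphi+\tau\sin\varphi)\le(h/\tau)\sqrt{1+\tau^2}=\ip z{Du} .
\]
The inequality $\ip zv\le\ip z{Du}$ also holds for $v=\pm u$, and hence on $\operatorname{conv}U$. So $\ip z\theta\le0$ for all $\theta\in S_u$, and
\[
\ip g\theta\le\|g-z\|\le|\ip gu|+h/\tau .
\]
Therefore $w(S_u)\le1+2\sqrt{\ln n}/\tau=1+\sqrt{2(1-\epsilon)\ln n/\epsilon}$. By \eqref{kadapted} we may take $t=\sqrt{(4+2\beta)\ln n}$ in \eqref{gordon}. Each of the $\binom n2$ pairs thus fails with probability at most $n^{-2-\beta}$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{adaptedlower} Part a:} Put $s=\lfloor1/(64\epsilon)\rfloor$, $R=4s$, $d=\lfloor n^{1/3}\rfloor$ and $q=\lfloor n/2\rfloor$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. For each sequence $x^1,\dots,x^q$ of vectors in $\{0,1\}^d$ with exactly $s$ ones, consider
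\[
V=\{0,\ \pm Re_1,\dots,\pm Re_d,\ x^1,\dots,x^q\}.
\]
Let $k\le d$ be the least integer such that each of these sets has a map into some $k$-dimensional normed space that satisfies \eqref{JL}. It suffices to bound this $k$ from below.

Translate and rescale such a map so that $f(0)=0$, $f$ is $1$-Lipschitz, and $\|f(x)-f(y)\|\ge\|x-y\|/D\ge(1-\epsilon)\|x-y\|$. Choose linear functionals $\phi_i$ of norm one with $\phi_i(f(Re_i)-f(-Re_i))\ge2R(1-\epsilon)$. Since $\|f(\pm Re_i)\|\le R$, we get $\pm\phi_i(f(\pm Re_i))\ge R-2R\epsilon$. For $x=x^l$ we have $\|x\mp Re_i\|\le R\mp x_i+s/(2R)$. As $\phi_i\circ f$ is $1$-Lipschitz, these inequalities give
\[
|\phi_i(f(x))-x_i|\le2R\epsilon+s/(2R)\le1/4 .
\]
So the range $E\subset\R^d$ of $(\phi_1,\dots,\phi_d)$ is a subspace of dimension at most $k$ that passes within $1/4$ of every $x^l$ in the maximum norm.

By Auerbach's lemma, $E$ has a basis of vectors of maximum norm one in which every $y\in E$ has coefficients at most $\|y\|_\infty$ in absolute value. Round the entries of these vectors to the nearest multiples of $1/(10k)$, and let $E'$ be the span of the rounded vectors. Rounding moves a vector of $E$ of norm at most $5/4$ by at most $1/16$. So $E'$ passes within $1/3$ of every $x^l$.

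There are at most $(20k+1)^{kd}$ possible subspaces $E'$. Each passes within $1/3$ of at most $9^k$ points of $\{0,1\}^d$, because the approximating vectors are $1/3$-separated and have norm at most $4/3$. Counting the sequences, we obtain
\[
\binom ds^q\le(20k+1)^{kd}\,9^{kq}\le10^{kq}
\]
for large $n$. Hence $k\ge s\ln(d/s)/\ln10$. Since $s\ge1/(128\epsilon)$ and $d/s\ge n^{1/12}$, the claim follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{adaptedlower} Part b:} Put $d=\lceil\ln^2n\rceil$ and $q=\lfloor n/(3d)\rfloor$, and fix $0<\theta<1$. Let $B$ consist of $q$ independent uniform points on the unit sphere of $\R^{d-1}$. With probability tending to one, all inner products of distinct points of $B$ are $O(\sqrt{\ln n/d})=o(1)$. For a unit vector $w$, the cap $\ip wb\ge\theta\sqrt{2\ln n/d}$ has measure $n^{-\theta^2+o(1)}$, so $B$ misses it with probability at most $\exp(-n^{1-\theta^2-o(1)})$. A $1/d$-net of the sphere has at most $(3d)^d$ points. We can therefore fix $B$ with small inner products and with
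\begin{equation}\label{caps}
\max_{b\in B}\ip wb\ge(\theta-o(1))\sqrt{2\ln n/d}\;\|w\|\qquad\text{for all }w\in\R^{d-1}.
\end{equation}
Let $B_i$ be a copy of $B$ in the hyperplane $e_i^\perp\subset\R^d$. With $\tau^2=D^2-1$ and $t=\tau/\sqrt2$, let $V$ be the union over $i\le d$ of the sets $\{0,e_i\}$, $tB_i$ and $e_i+tB_i$.

Let $T$ be a linear map into a $k$-dimensional normed space with distortion at most $D$ on $V$. We may assume $k=O(\ln n)$, so that $k=o(d)$. The row space $E$ of $T$ has dimension at most $k$, so some $e_i$ has a projection on $E$ of squared length at most $k/d$. Composing $T$ with a norming functional of $Te_i$ and rescaling, we get $w\in E$ with
\[
\ip w{e_i}=1,\qquad\ip w{x-y}\le D\|x-y\|\quad\text{for all }x,y\in V .
\]
The first condition forces $\|w\|^2\ge d/k$, and so $\|w-e_i\|^2\ge d/k-1$. By \eqref{caps} there are $b,b'\in B_i$ with $\ip wb\ge h$ and $\ip w{b'}\le-h$, where $h=(\theta-o(1))\sqrt{2\ln n/k}$. Taking $x=e_i+tb$ and $y=tb'$ gives
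\[
1+2th\le D\sqrt{1+(2+o(1))t^2}=1+\tau^2+o(1).
\]
Thus $h\le\tau/\sqrt2+o(1)$, that is, $k\ge(4\theta^2-o(1))\ln n/\tau^2$. Since $4/\tau^2=2(1-\epsilon)/\epsilon$ and $\theta<1$ is arbitrary, the proof is complete. \hfill$\Box$

\end{document}
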